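\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Jo}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ppos}{p_{\mathrm{pos}}}
\newcommand{\pmin}{P_{\min}}
\newcommand{\pmax}{P_{\max}}
\newcommand{\feig}{f_{\mathrm{eig}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

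\title{Optimal Guarantees for Overparameterized\\ Contrastive Learning with Inductive Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of limited capacity can make contrastive learning succeed even when data augmentation leaves each class disconnected. \citet{hm} analyzed this effect for general nonlinear model classes. Their guarantee requires the representation dimensionality $k$ to equal the number $m$ of implementable clusters, and its error grows linearly in the ratio $\kappa$ between the largest and smallest cluster masses. They left the case $k>m$ open. We settle that case and determine the optimal dependence on imbalance. For their loss, the guarantee extends to every $k\ge m$ exactly when the regularization strength lies below a threshold set by the inner-cluster connection, but the factor $\kappa$ is unavoidable. With a truncated entropy regularizer, we replace $\kappa$ by $O(\log(2\min\{m,\kappa\}))$ for every $k\ge m$ and every task that respects the clusters, under weaker assumptions. We prove a matching lower bound for all losses that depend only on the distribution of embedded positive pairs, including InfoNCE.
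\end{abstract}

\section{Introduction}

Contrastive learning trains a representation to agree on two views of an input without collapsing to a constant. One explanation of its success uses the \emph{positive-pair graph}, whose edges join views of the same input. If this graph has a few well-connected clusters, the learned features identify them \citep{hwgm}. \citet{saunshi} showed that this explanation is incomplete: the graph may have very many components, and then the model class decides which of them are separated.

\citet{hm} gave a general theory of this effect. They consider $m$ clusters that the model class can implement but cannot cheaply subdivide. Positive pairs cross between clusters with probability at most $\alpha$, and implementable functions have expansion at least $\beta$ inside each cluster. Their main theorem bounds the linear-probe error of a minimizer of the spectral contrastive loss by
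\begin{equation}\label{eq:hm}
\frac{\alpha}{\beta}\cdot\frac{\pmax}{\pmin-\alpha},
\end{equation}
where $\pmax$ and $\pmin$ are the largest and smallest cluster masses.

This result has three restrictions. First, the dimensionality $k$ must equal $m$. Its authors pose $k>m$ as an open question and expect it to need further structural assumptions on the model class. Second, the error is proportional to the imbalance $\kappa=\pmax/\pmin$, so one rare cluster can make the bound vacuous. Third, it needs $\alpha<\pmin\le 1/m$.

We remove all three restrictions by changing only the regularizer. The new regularizer is a truncated entropy of the feature second-moment matrix. For every $k\ge m$, its minimizers have error
\[
O\Big(\frac{\alpha}{\beta}\,\log\Big(2+\min\Big\{m,\ \kappa,\ \frac{\alpha}{\beta\pmin}\Big\}\Big)\Big)
\]
on every task that is constant on clusters (Theorem~\ref{thm:main}). In the worst case this rate cannot be improved by any loss computed from the distribution of embedded pairs (Theorem~\ref{thm:lower}). For $\beta\le1/20$, the two theorems determine the best possible guarantee up to an absolute constant, simultaneously in $\alpha,\beta,m,\kappa$ and $k$.

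We also answer the open question for the original loss. No further structure on the model class is needed if the regularization strength $\lambda$ is at most about $\beta$ (Theorem~\ref{thm:spectral} and Corollary~\ref{cor:spectral}). For every $\lambda>\beta$, a wide enough representation can miss all the clusters (Proposition~\ref{prop:threshold}). No choice of $\lambda$ removes the factor $\kappa$ (Proposition~\ref{prop:imbalance}), so the logarithmic rate does require a different regularizer. Finally, we verify our assumptions at every width for ReLU networks and Lipschitz functions (Section~\ref{sec:examples}).

\section{Related works}

The closest work is that of \citet{hm}, whose setting we adopt. We cite their statements by the numbering of the arXiv version. Guarantees with flexible dimensionality are known when features range over a \emph{linear} space: all functions \citep{hwgm}, linear maps of fixed features \citep{saunshi}, or a reproducing kernel Hilbert space \citep{cabannes}. There a minimizer consists of extreme eigenfunctions of one operator, a description that is unavailable for general classes. Our Lemma~\ref{lem:subspace} is the closed-form solution on a linear space, as in \citet{cabannes}. \citet{parulekar} analyze InfoNCE over a restricted class of hypercube-valued maps. Their realizable guarantee assumes that augmentations never cross clusters and that the clusters can be spread uniformly over the hypercube.

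\citet[Theorem 3.6]{wei} obtain a bound with no imbalance factor for a consistency objective. They use hard classifiers with exactly $m$ outputs, require vertex expansion of all small subsets of a class, and require the smallest class mass to exceed a multiple of the separation error. Our bound is also free of the logarithm when $\pmin\ge\alpha/\beta$. The logarithm is the cost of having many smaller clusters. Imbalance is also studied by \citet{liu} in a linear model, and by \citet{nguyen} through the geometry of optimal representations.

Entropy regularization is not new. It appears in information-based clustering \citep{bridle,hu}, and \citet{kim} combine alignment with the von Neumann entropy of the feature second-moment matrix. Our regularizer modifies theirs by truncating the entropy to a window of eigenvalues. One of our proofs uses two ideas from quantum information: the square-root measurement \citep{hw} and the tangent-line argument behind Klein's trace inequality.

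\section{Minimal implementable clusters at any dimensionality}\label{sec:main}

Let $\ppos$ be a symmetric distribution of positive pairs $(x,x^+)\in\X^2$ with marginal $\pdata$. Let $\F$ be a class of square-integrable maps $\X\to\R^k$. The alignment cost of $f$ is
\[
\En(f):=\E\|f(x)-f(x^+)\|_2^2 .
\]
Fix a partition $S_1,\dots,S_m$ of $\X$ with masses $P_i>0$, where $m\le k$. Let $\id_x$ be the index of the cluster containing $x$, and let $\Var_i(f)$ be the sum of the coordinate variances of $f(x)$ given $x\in S_i$. A \emph{task} is a label function $y:\X\to[r]$ that is constant on each cluster. Its linear-probe error is
\[
\err_y(f):=\min_{W\in\R^{r\times k}}\E\|Wf(x)-e_{y(x)}\|_2^2\le 1 .
\]
Logarithms are natural, and $\E[Z;A]$ means $\E[Z\mathbf 1_A]$.

\begin{assumption}[Separability]\label{a:sep}
$\Pr(\id_x\ne\id_{x^+})\le\alpha$.
\end{assumption}

\begin{assumption}[Inner-cluster connection]\label{a:conn}
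For some $\beta\in(0,1]$, every $f\in\F$ and $i\in[m]$ satisfy
\[
\E\big[\|f(x)-f(x^+)\|_2^2;\ x,x^+\in S_i\big]\ge 2\beta\,\Pr(x,x^+\in S_i)\,\Var_i(f).
\]
\end{assumption}

\begin{assumption}[Implementability]\label{a:impl}
The map $f^*(x):=e_{\id_x}\in\R^k$ belongs to $\F$.
\end{assumption}

Assumption 3.3 of \citet{hm} asks for the inequality in Assumption~\ref{a:conn} for every scalar function $w^\top f$. Summing over $w=e_1,\dots,e_k$ gives ours, and a value $\beta>1$ can be replaced by $1$. The weaker form matters for wide models, because it can be checked one output unit at a time. We write
\[
\eps:=\alpha/\beta,\qquad \kappa:=\pmax/\pmin .
\]

\paragraph{The loss.} For $a>0$ and $b\ge 3a$, define
\[
\psi(t):=t\log\frac{t+b}{t+a},\qquad \Lambda:=\log\frac ba>1 .
\]
Between $a$ and $b$, the function $\psi$ behaves like $t\log(b/t)$. For $q\in\{1,2\}$, let $z(x)$ be the Euclidean projection of $f(x)$ onto the unit $\ell_q$ ball, and let $\Sigma:=\E[z(x)z(x)^\top]$. We minimize
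\begin{equation}\label{eq:J}
\Jo_q(f):=\En(f)+\lambda\Big(\E\|f(x)-z(x)\|_q^2+2(1-\Tr\Sigma)-\frac1\Lambda\Tr\psi(\Sigma)\Big).
\end{equation}
The first two terms of the regularizer normalize the features. The last one, in which $\psi$ acts on eigenvalues, prevents collapse.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:sep}--\ref{a:impl} hold, and let $N:=\max\{1,\min\{m,\kappa,\eps/\pmin\}\}$. Set $\lambda=\beta$ and
\[
(a,b)=\begin{cases}(\pmin,\ 3\pmax)&\text{if $N=\kappa$ or $\alpha=0$},\\ (\eps/N,\ 225\,\eps N)&\text{otherwise}.\end{cases}
\]
Then for every $k\ge m$, every minimizer $\hat f$ of $\Jo_1$ over $\F$, and every task $y$,
\[
\err_y(\hat f)\le 125\,\frac{\alpha}{\beta}\,\log(15N).
\]
\end{theorem}

The reason is that entropy values a feature according to the mass on which it is active. Scattering mass $t$ over spare dimensions gains at most $\Lambda t$ in entropy, however many dimensions there are, and it costs about $\beta t$ in alignment. Merging a cluster of mass $t\in[a,b/3]$ into a larger one loses at least $t/3$ in entropy.

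Theorem~\ref{thm:main} follows from the next result, which allows other hyperparameters and approximate minimizers.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{a:sep} and~\ref{a:conn} hold, $k\ge m$, and $0<\lambda\le\beta$. Let $f\in\F$ satisfy $\Jo_q(f)\le\Jo_q(f^*)+\eta$ with $\eta\ge0$. Put
\[
\delta:=\frac{4\alpha+\eta}{\lambda},\qquad \pi:=\sum_{i:\,P_i<a}P_i .
\]
\begin{enumerate}
\item[(i)] Let $q=1$. If $b\ge3\pmax$ or $b>9\Lambda\delta$, then every task satisfies $\err_y(f)\le 15\Lambda\delta+5\pi$.
\item[(ii)] Let $q=2$. If $b\ge 3\pmax$, then there are orthonormal $o_1,\dots,o_m\in\R^k$ with
\[
\err_{\id}(f)\le\E\|f(x)-o_{\id_x}\|_2^2\le 8\Lambda\delta+8\pi .
\]
\end{enumerate}
\end{theorem}

Here $f^*$ need not lie in $\F$, so $\eta$ can absorb approximation error as well as optimization and estimation error. Part (ii) shows that a rotation-invariant loss already recovers the clusters with error $32\eps\log(3\kappa)$. The cluster masses need not be known either. For $\tau\in(0,1]$, the choice $(a,b)=(\tau/k,3)$ in part (i) gives error at most $60(\alpha/\lambda)\log(3k/\tau)+5\tau$ when $\eta=0$.

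\paragraph{Comparison with \citet{hm}.} Relative to their Theorem 3.6, Theorem~\ref{thm:main} allows all $k\ge m$, needs neither $\alpha<\pmin$ nor closure under scaling, and reduces the dependence on $\kappa$ from linear to logarithmic. For fixed $m$ the bound is $O(\alpha/\beta)$ under arbitrary imbalance. In exchange, it uses a different regularizer, and $\lambda$ must be at most $\beta$ and of the same order to obtain the optimal rate.

\subsection{A lower bound for all embedding losses}

An \emph{embedding loss} is any objective whose value at $f$ is determined by the law of $(f(x),f(x^+))$. Examples are $\Jo_q$, the spectral loss, Barlow Twins, VICReg, and InfoNCE with any temperature and any number of independent negatives. We assume no continuity, and the loss may be chosen with full knowledge of the instance.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge m\ge2$, $\kappa\ge1$ and $0<\alpha\le\beta\le1/20$. There are a finite instance satisfying Assumptions~\ref{a:sep}--\ref{a:impl}, with at most $m$ clusters and $\pmax/\pmin\le\kappa$, and a binary task $y$, such that every embedding loss that attains its minimum on $\F$ has a minimizer $\hat f$ with
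\begin{equation}\label{eq:rate}
\err_y(\hat f)\ge c\min\Big\{1,\ \eps\log\big(2+\min\{m,\kappa,\eps m\kappa\}\big)\Big\}.
\end{equation}
The same bound holds for $y=\id$ and for nonlinear heads. The instance also satisfies the stronger assumptions on $\F$ made by \citet[Section 3]{hm}.
\end{theorem}

Every instance with these parameters has $\pmin\ge1/(m\kappa)$. Hence Theorem~\ref{thm:main} matches \eqref{eq:rate} up to an absolute constant.

The construction places mass about $\eps$ at each of $J$ dyadic cluster sizes. A second partition merges clusters in pairs at every size, and replaces the smallest ones by breaking up mass about $\eps$. Its error is about $\eps J$, yet the two partitions induce exactly the same law on embedded pairs. The theorem thus concerns guarantees that hold for every minimizer, as in \eqref{eq:hm}. It does not cover procedures that compare two representations on the same inputs.

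\subsection{Labeled sample complexity}

One motivation for keeping $k$ small is to save labels. For $\Jo_1$, extra dimensions do not increase the number of labels needed. Define the \emph{code} of $x$ to be the smallest index $j$ maximizing $|z_j(x)|$.

\begin{proposition}\label{prop:labels}
In the setting of Theorem~\ref{thm:general}(i), draw $n$ independent labeled examples from $\pdata$. Classify a test point by the label of the first example with the same code, and arbitrarily if there is none. The expected classification error is at most $6\Lambda\delta+2\pi+m/n$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:main}.

\section{An eigenfunction viewpoint on the spectral loss}\label{sec:spectral}

We now turn to the loss for which the overparameterization question was posed:
\[
\Lo_\lambda(f):=\En(f)+\lambda\big\|\E[f(x)f(x)^\top]-I_k\big\|_F^2 .
\]
We replace the span of the cluster indicators by any $m$-dimensional subspace $U\subset L^2(\pdata)$, with orthogonal projection $\Pi$. Norms of scalar functions are taken in $L^2(\pdata)$.

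\begin{assumption}\label{a:eig}
$U$ has an orthonormal basis, written as a map $\feig:\X\to\R^m$, such that $\En(\feig)\le\phi$ and the zero-padded map $(\feig,0)$ belongs to $\F$.
\end{assumption}

\begin{assumption}\label{a:gap}
For some $\gamma>0$ and $\nu\ge0$, every $f\in\F$ satisfies
\[
\En(f)\ge2\gamma\Big(\sum_{j=1}^k\|f_j-\Pi f_j\|^2-\nu\Big).
\]
\end{assumption}

We measure recovery of $U$ by $D(f):=\min_{M\in\R^{m\times k}}\E\|Mf(x)-\feig(x)\|_2^2$. For $\theta\ge0$, put
\[
h(\theta):=\lambda-\frac{(\lambda-\theta)_+^2}{\lambda}.
\]
This function is concave and satisfies $\min\{\theta,\lambda\}\le h(\theta)\le\min\{2\theta,\lambda\}$.

\begin{theorem}\label{thm:spectral}
Suppose Assumptions~\ref{a:eig} and~\ref{a:gap} hold. For every $k\ge m$ and $\lambda>0$, every minimizer $\hat f$ of $\Lo_\lambda$ over $\F$ satisfies
\[
D(\hat f)\le\frac{\Gamma}{h(\gamma)},\qquad\text{where}\quad \Gamma:=\phi+2\gamma\nu+(k-m)\frac{(\lambda-\gamma)_+^2}{\lambda}.
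\]
If $\Gamma<\lambda$, then also $D(\hat f)\le\Gamma/\gamma$.
\end{theorem}

The term containing $k$ vanishes when $\lambda\le\gamma$. In that regime a direction orthogonal to $U$ costs at least as much in alignment as it saves in regularization. For a task $y$, let $Y_{\max}$ be the largest probability of a label.

\begin{corollary}\label{cor:spectral}
Suppose Assumptions~\ref{a:sep}--\ref{a:impl} hold, $\alpha<\pmin$, and $\F$ is closed under rescaling of coordinates. Let $\gamma=\beta(1-\alpha/\pmin)$. If $\lambda=\gamma$ or $2\alpha/\pmin<\lambda\le\gamma$, then for every $k\ge m$, every minimizer $\hat f$ of $\Lo_\lambda$, and every task $y$,
\[
\err_y(\hat f)\le\frac{2\alpha}{\beta}\cdot\frac{Y_{\max}}{\pmin-\alpha}.
\]
When $k=m$, the upper limit on $\lambda$ can be dropped.
\end{corollary}

For $y=\id$ this is \eqref{eq:hm} at every dimensionality, up to a factor of two.

\paragraph{Relationship to Theorem 4.5 of \citet{hm}.} Their Assumption 4.3 says that each coordinate $g$ of a map in $\F$ satisfies $\En(g)>\tilde\phi\|g\|^2$ or $\|g-\Pi g\|^2\le\epsilon_0$. For $0<\lambda\le\tilde\phi/2$, this implies Assumption~\ref{a:gap} with $\gamma=\lambda$ and $\nu=k\epsilon_0$. Suppose a head of Frobenius norm at most $B$ on $\feig$ has error $\zeta$. Composing it with the matrix that attains $D(\hat f)$ gives a head on $\hat f$ with error at most
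\[
2\zeta+2B^2(\phi/\lambda+2k\epsilon_0).
\]
For these $\lambda$, this extends their bound $O(\zeta+B^2k(\epsilon_0+\phi/\lambda))$ from $k=m$ to all $k\ge m$, and removes the factor $k$ from $\phi/\lambda$.

\subsection{Limits of the spectral loss}

The instances in this subsection satisfy Assumptions~\ref{a:sep}--\ref{a:impl} and the stronger assumptions of \citet[Section 3]{hm}. When $\alpha=0$ and the clusters are balanced, Theorem~\ref{thm:spectral} gives
\[
\err_{\id}(\hat f)\le \frac{\min\{m,T\}}{m},\qquad\text{where}\quad T:=(k-m)\frac{(\lambda-\beta)_+^2}{\lambda\,h(\beta)} .
\]
This is exact up to rounding, so the threshold $\lambda=\beta$ is sharp.

\begin{proposition}\label{prop:threshold}
For all $k\ge m$, $\beta\in(0,1]$ and $\lambda>\beta$, there is a balanced instance with $\alpha=0$ on which some minimizer of $\Lo_\lambda$ has $\err_{\id}(\hat f)\ge\min\{m,\lfloor T\rfloor\}/m$.
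\end{proposition}

The ratio $Y_{\max}/\pmin$ in Corollary~\ref{cor:spectral} is also necessary.

\begin{proposition}\label{prop:imbalance}
Let $\lambda>0$, $0<\beta\le1/20$ and $0<p<1/4$. Let $n\ge2$ be even and $k\ge m:=n+4$. There is an instance with $\alpha=2\beta p$, four clusters of mass $p$, and $n$ clusters of mass $(1-4p)/n$, on which every minimizer of $\Lo_\lambda$ has error at least $(1-4p)/2$ on a fixed binary task. For $n=2$ the same holds for $y=\id$.
\end{proposition}

Take $n=2$ and let $p\to0$. The spectral loss then has error at least $1/2-o(1)$, whereas Theorem~\ref{thm:main} gives $O(p)$ on the same instances.

Taking $p=1/m$ instead gives balanced clusters on which \eqref{eq:hm} is $O(1/m)$, while the binary task has error close to $1/2$ or more. Thus Theorem 3.6 of \citet{hm}, whose proof treats $y=\id$, needs $Y_{\max}$ in place of $\pmax$ when a label contains many clusters. Theorem~\ref{thm:main} has no such dependence on the task. The proofs for this section are in Appendix~\ref{app:spectral}.

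\section{Instantiations on synthetic data distributions}\label{sec:examples}

A guarantee for large $k$ is useful only if its assumptions persist as the model widens. We check this for two model classes. The proofs are in Appendix~\ref{app:examples}.

\subsection{ReLU networks}

We extend the hypercube example of \citet{saunshi} and \citet{hm} to allow imbalance and corrupted views.

\begin{example}\label{ex:relu}
Let $1\le s<d$. The pair $(x_{1:s},x^+_{1:s})$ has any symmetric law on $\{-1,1\}^s\times\{-1,1\}^s$ with $\Pr(x_{1:s}\ne x^+_{1:s})\le\alpha$. For $j>s$, let $x_j=\tau_j\bar x_j$ and $x_j^+=\tau_j^+\bar x_j$, where $\bar x_j$ is a uniform sign and $\tau_j,\tau_j^+$ are uniform on $[1/2,1]$. These variables are independent of each other and of the first $s$ coordinates of both views. The clusters are the $m\le2^s$ values of $x_{1:s}$ with positive probability. The class is $\F=\{x\mapsto(Ax+a_0)_+:A\in\R^{k\times d},\ a_0\in\R^k\}$.
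\end{example}

\begin{theorem}\label{thm:relu}
Example~\ref{ex:relu} satisfies Assumptions~\ref{a:sep}--\ref{a:impl} with $\beta=1/250$, for all $d$, $s$ and $k\ge m$. Hence the minimizers in Theorem~\ref{thm:main} have error $O(\alpha s)$ on every task. If $\alpha=0$ and $0<\lambda\le1/250$, every minimizer of $\Lo_\lambda$ has zero error on every task.
\end{theorem}

The earlier guarantee for this class covers uniform clusters with $\alpha=0$ and $k=2^s$.

\subsection{Lipschitz continuous functions}

\begin{theorem}\label{thm:lip}
Let $S_1,\dots,S_m\subset\R^d$ have equal masses, diameters at most $\rho$, and pairwise distances at least $\Delta>0$. Suppose no positive pair crosses between them. Let $\F$ consist of all $L$-Lipschitz maps $\R^d\to\R^k$, where $L\ge\sqrt{2m}/\Delta$. For every $k\ge m$ and $\lambda>0$, every minimizer of $\Lo_\lambda$ has error at most $L^2\rho^2$ on every task.
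\end{theorem}

For $r$ labels, \citet{hm} obtain $2rmL^2\rho^2$ at $k=m$.

\section{Conclusion}

The inductive bias of a nonlinear model class remains effective when the representation has more dimensions than there are clusters. For the spectral loss this holds below a sharp regularization threshold. A truncated entropy regularizer also handles imbalance, at a rate that no embedding loss can improve in the worst case. Our results concern global or approximate minimizers of population objectives. We have not analyzed training dynamics or proved an upper bound for InfoNCE. It also remains open whether a single loss can attain the optimal rate without an estimate of $\beta$.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Upper bounds}

We use the representation
\begin{equation}\label{eq:int}
\psi(t)=\int_a^b\frac{t}{t+s}\,ds .
\end{equation}
It shows that $\psi$ is increasing, concave and $\Lambda$-Lipschitz on $[0,\infty)$, with $\psi(0)=0$. Two further estimates are proved in Lemma~\ref{lem:psi} below.

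\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mu_i:=\E[z(x)\mid x\in S_i]$, and define
\[
v:=\sum_iP_i\Var_i(z),\quad u:=\sum_iP_i(1-\|\mu_i\|_2^2),\quad \xi:=\E\|f-z\|_q^2,\quad H:=\sum_i\psi(P_i).
\]
Since $\|z\|_2\le1$, we have $u=v+1-\Tr\Sigma\ge v$.

Let $\alpha_i:=\Pr(x\in S_i,\ x^+\notin S_i)$, so that $\sum_i\alpha_i\le\alpha$. Projection onto a convex set is $1$-Lipschitz, and variance is half the mean squared distance between independent copies. Thus $\Var_i(z)\le\min\{1,\Var_i(f)\}$. Assumption~\ref{a:conn} and $\lambda\le\beta$ give
\[
\En(f)\ge2\lambda\sum_i(P_i-\alpha_i)\Var_i(z)\ge2\lambda(v-\alpha).
\]
On the other hand, $\Jo_q(f^*)\le2\alpha-\lambda H/\Lambda$. Substitute both bounds into $\Jo_q(f)\le\Jo_q(f^*)+\eta$, divide by $\lambda$, and use $\lambda\le1$. This yields
\begin{equation}\label{eq:basic}
2u+\xi+\frac{H-\Tr\psi(\Sigma)}{\Lambda}\le\delta .
\end{equation}

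\medskip\noindent\emph{Part (i).}
For each $i$, choose a coordinate $c(i)$ and a sign $s_i$ with $s_i(\mu_i)_{c(i)}=\|\mu_i\|_\infty$. Because $\|\mu_i\|_1\le1$, we have $\|\mu_i\|_\infty\ge\|\mu_i\|_2^2$. Hence
\begin{equation}\label{eq:dominant}
\sum_i\E[1-s_iz_{c(i)};\,S_i]\le u .
\end{equation}
Among the clusters sharing a value of $c$, call one of largest mass the \emph{leader} and call the others \emph{followers}. We first show that the followers have little mass.

Put $Q_j:=\sum_{i:c(i)=j}P_i$ and $r_j:=\sum_{i:c(i)\ne j}\E[|z_j|;S_i]$. Then $\Sigma_{jj}\le Q_j+r_j$. Also $\sum_jr_j\le u$, by $\|z\|_1\le1$ and \eqref{eq:dominant}. Jensen's inequality gives $\psi(\Sigma)_{jj}\le\psi(\Sigma_{jj})$, so
\[
\Tr\psi(\Sigma)\le\sum_j\psi(Q_j)+\Lambda u .
\]
Let $\chi(p):=2\psi(p)-\psi(2p)$. For $t\ge p$, concavity gives
\[
\psi(t+p)-\psi(t)\le\psi(2p)-\psi(p)=\psi(p)-\chi(p).
\]
Build each nonzero $Q_j$ by starting with its leader and adding the followers one at a time. This shows that $\sum_j\psi(Q_j)\le H-X$, where $X:=\sum_{i\text{ follower}}\chi(P_i)\ge0$. So \eqref{eq:basic} implies
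\begin{equation}\label{eq:budget}
u+\xi+X/\Lambda\le\delta .
\end{equation}
No follower has mass above $b/3$. This is immediate if $b\ge3\pmax$. If $b>9\Lambda\delta$, such a follower would give $X\ge\chi(b/3)\ge b/9>\Lambda\delta$ by Lemma~\ref{lem:psi}(a), contradicting \eqref{eq:budget}. By the same lemma, the total mass $F$ of the followers satisfies
\begin{equation}\label{eq:followers}
F\le\pi+3X .
\end{equation}

Now fix a task, and let $y_i$ be its label on $S_i$. For each leader $i$, let column $c(i)$ of $W$ be $s_ie_{y_i}$. Set all other columns to zero. Then $\|Ww\|_2\le\|w\|_1$ for every $w$, and so $\|Wz-e_y\|_2\le2$ everywhere. On a leader $S_i$ we also have
\[
\|Wz-e_{y_i}\|_2\le\|z-s_ie_{c(i)}\|_1\le2(1-s_iz_{c(i)}).
\]
Multiplying the two bounds on leaders and using \eqref{eq:dominant}, we get $\E\|Wz-e_y\|_2^2\le4u+4F$. Moreover $\E\|W(f-z)\|_2^2\le\xi$. The triangle and Cauchy--Schwarz inequalities, followed by \eqref{eq:budget} and \eqref{eq:followers}, give
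\[
\err_y(f)\le\big(2\sqrt{u+F}+\sqrt\xi\big)^2\le5(u+F+\xi)\le15\Lambda\delta+5\pi .
\]

\medskip\noindent\emph{Part (ii).}
Let $M\in\R^{k\times m}$ have columns $\sqrt{P_i}\mu_i$, and let $G:=M^\top M$. The matrix $\Sigma-MM^\top$ is positive semidefinite with trace $v$. The ordered eigenvalues of $\Sigma$ therefore dominate those of $MM^\top$, with total excess $v$. Since $MM^\top$ and $G$ have the same nonzero eigenvalues,
\[
\Tr\psi(\Sigma)\le\Tr\psi(G)+\Lambda v .
\]
As $k\ge m$, there is a polar decomposition $M=OG^{1/2}$ in which $O$ has orthonormal columns $o_1,\dots,o_m$. For $P_i\ge a$, apply Lemma~\ref{lem:psi}(b) with $p=P_i$ to each eigenvalue of $G$. This gives
\[
\psi(G)\preceq\psi(P_i)I+\psi'(P_i)(G-P_iI)-\tfrac14\big(G^{1/2}-\sqrt{P_i}\,I\big)^2 .
\]
Take the $(i,i)$ entry. We have $G_{ii}\le P_i$, $\psi'\ge0$, and $\|(G^{1/2}-\sqrt{P_i}I)e_i\|_2^2=P_i\|\mu_i-o_i\|_2^2$. Hence
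\[
\psi(G)_{ii}\le\psi(P_i)-\tfrac14P_i\|\mu_i-o_i\|_2^2 .
\]
For $P_i<a$, Jensen's inequality still gives $\psi(G)_{ii}\le\psi(P_i)$. With $Z:=\sum_{i:P_i\ge a}P_i\|\mu_i-o_i\|_2^2$, inequality \eqref{eq:basic} now implies $u+\xi+Z/(4\Lambda)\le\delta$. Therefore
\[
\E\|f-o_{\id}\|_2^2\le2\xi+2(v+Z+4\pi)\le8\Lambda\delta+8\pi .
\]
The head $O^\top$ gives the bound on $\err_{\id}(f)$.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\chi(p)=2\psi(p)-\psi(2p)$ is nonnegative and increasing. For $a\le p\le b/3$:
\begin{enumerate}
\item[(a)] $\chi(p)\ge p/3$;
\item[(b)] $\psi(t)\le\psi(p)+\psi'(p)(t-p)-\frac14(\sqrt t-\sqrt p)^2$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:int}, $\chi(p)=\int_a^b\frac{p}{p+s}\cdot\frac{2p}{2p+s}\,ds$, which is nonnegative and increasing. Restricting the integral to $[p,3p]$ gives $\chi(p)\ge2p\log(6/5)\ge p/3$. For (b), the same representation gives
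\[
\psi(p)+\psi'(p)(t-p)-\psi(t)=\int_a^b\frac{s(t-p)^2}{(p+s)^2(t+s)}\,ds .
\]
We have $(t-p)^2\ge(\sqrt t-\sqrt p)^2(t+p)$, and $s(t+p)\ge p(t+s)$ for $s\ge p$. So the integral is at least $(\sqrt t-\sqrt p)^2\int_p^{3p}p(p+s)^{-2}ds=\frac14(\sqrt t-\sqrt p)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{a:impl}, we may use Theorem~\ref{thm:general}(i) with $\eta=0$ and $\delta=4\eps$. For the first choice of $(a,b)$ we have $\pi=0$, so the error is at most $60\eps\log(3\kappa)$. This suffices.

For the second choice, $\Lambda=2\log(15N)$ and $9\Lambda\delta=72\eps\log(15N)<225\eps N=b$. If $N=m$, then $\pi\le ma=\eps$. Otherwise $N\ge\eps/\pmin$, so $a\le\pmin$ and $\pi=0$. The error is thus at most $120\eps\log(15N)+5\eps\le125\eps\log(15N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
We keep the notation of part (i) above. Call $x\in S_i$ \emph{bad} if $i$ is a follower or $|z_{c(i)}(x)|\le1/2$. By Markov's inequality and \eqref{eq:dominant}--\eqref{eq:followers},
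\[
\Pr(\text{bad})\le F+2u\le3\Lambda\delta+\pi .
\]
A point of $S_i$ that is not bad has code $c(i)$. Two points that are not bad and share a code therefore lie in the same cluster.

An error requires one of three events: the test point is bad; the first example with its code is bad; or its code belongs to $c([m])$ and is absent from the sample. Let $t_j$ be the probability of code $j$. Given that code $j$ occurs, its first occurrence has the law of $x$ conditioned on that code. So the second event has probability at most $\sum_jt_j\Pr(\text{bad}\mid\text{code }j)=\Pr(\text{bad})$. The third has probability $\sum_{j\in c([m])}t_j(1-t_j)^n\le m/n$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

We describe finite instances by point masses and edges. An edge of weight $w$ between distinct points means $\ppos(x,x')=\ppos(x',x)=w$. The rest of the mass of each point is put on its self-loop. In our constructions the edges at a point have total weight at most half its mass. Such a law arises from two independent augmentations of a natural input. Indeed, assign probability $4w$ to an input whose augmentation is uniform on the two ends of the edge, and assign the remaining probability to inputs with a single augmentation.

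\begin{lemma}\label{lem:star}
Suppose $S_i$ contains a point $o$ with $\ppos(x,o)\ge\beta\pdata(x)$ for all $x\in S_i\setminus\{o\}$. Then the inequality in Assumption~\ref{a:conn} holds on $S_i$ for every scalar or vector function.
\end{lemma}

\begin{proof}
Its left side is at least $2\beta\sum_{x\in S_i}\pdata(x)\|f(x)-f(o)\|_2^2\ge2\beta P_i\Var_i(f)$, and $P_i\ge\Pr(x,x^+\in S_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct clusters $(S_i)$ satisfying Lemma~\ref{lem:star}, together with a second partition $(S_i')$ such that
\begin{equation}\label{eq:same}
\Pr(x\in S_i,\ x^+\in S_j)=\Pr(x\in S_i',\ x^+\in S_j')\qquad\text{for all }i,j .
\end{equation}
Let $\F$ consist of the maps that are constant on every $S_i$, together with those that are constant on every $S_i'$. This class contains $f^*$ and is closed under linear maps of the output. By \eqref{eq:same}, every $f\in\F$ has the same law on embedded pairs as some map that is constant on every $S'_i$. An embedding loss with a minimizer therefore has one of the latter kind. It suffices to bound the error of all predictors that are constant on the cells $S_i'$.

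Let $M:=\min\{m,\kappa,\eps m\kappa\}$.

\medskip\noindent\emph{Case $M<48$.}
Let $\X=\{1,2\}^2$ and $t=\eps/4$. Give $(1,1)$ and $(2,2)$ mass $1/2-t$ each, and the other two points mass $t$ each. Join each off-diagonal point to each diagonal point with weight $\beta t$. The first coordinate defines $(S_i)$ and the label, and the second defines $(S_i')$. The two clusters are balanced, Lemma~\ref{lem:star} applies, and the crossing probability is $4\beta t=\alpha$. Exchanging the coordinates proves \eqref{eq:same}. In each $S_i'$ the labels have proportions $2t$ and $1-2t$. The error is thus at least $4t(1-2t)\ge\eps/2$, which proves \eqref{eq:rate} in this case.

\medskip\noindent\emph{Case $M\ge48$: the graph.}
Set
\[
J:=\lfloor\log_2(M/12)\rfloor\ge2,\qquad w:=\min\Big\{\frac\eps4,\ \frac1{2(J+3)}\Big\},\qquad C_\ell:=\beta w2^{-\ell}.
\]
For $0\le\ell\le J$, let $n_\ell:=2^{J-\ell}$, and define $w_0:=w$ and $w_{\ell+1}:=w_\ell-4C_\ell$. All the $w_\ell$ lie in $[w/2,w]$, since $4\sum_\ell C_\ell\le8\beta w$. There are three kinds of clusters.
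\begin{itemize}
\item The \emph{hub} has a center of mass $w$ and $n_0$ leaves of mass $w/n_0$ each. Each leaf is joined to the center with weight $C_0/n_0$.
\item For $0\le\ell\le J$, \emph{level $\ell$} has $n_\ell$ clusters of mass $w_\ell/n_\ell$. Each consists of a boundary point of mass $4C_\ell/n_\ell$ and a core point of mass $w_{\ell+1}/n_\ell$. The boundary point is joined to the center with weight $C_\ell/n_\ell$, and to its core with weight $C_{\ell+1}/n_\ell$.
\item The mass used so far is at most $(J+3)w\le1/2$. Divide the rest equally among $n:=\min\{\lfloor m/2\rfloor,\lceil1/w\rceil\}$ isolated singleton clusters.
\end{itemize}
The ratio of total edge weight to mass is at most $3\beta$ at the center, $3/8$ at a boundary point, and $\beta$ at a leaf or core. So the instance is valid. Lemma~\ref{lem:star} applies to the hub with $o$ the center. It applies to a level cluster with $o$ the core, because $C_{\ell+1}/(4C_\ell)=1/8\ge\beta$. The crossing probability is $2\sum_{\ell=0}^JC_\ell\le4\beta w\le\alpha$.

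There are $2^{J+1}+n\le M/6+m/2\le m$ clusters. The hub and the level clusters have masses in $[w2^{-J},2w]$. The singletons have mass in $[w/4,\max\{3/m,w\}]$. Using $J+3\le m$, we obtain
\[
\frac{\pmax}{\pmin}\le2^J\max\Big\{2,\frac3{mw}\Big\}\le12\cdot2^J\max\Big\{1,\frac1{\eps m}\Big\}\le M\max\Big\{1,\frac1{\eps m}\Big\}\le\kappa .
\]

\medskip\noindent\emph{The second partition.}
Keep the isolated singletons. Make each leaf a new cell of level $0$. For $0\le\ell<J$, pair up the cores of level $\ell$, and make each pair a new cell of level $\ell+1$. The new hub consists of the center, all boundary points, and the single core of level $J$.

For each $0\le\ell\le J$ there are again $n_\ell$ cells of level $\ell$. Each has mass $w_\ell/n_\ell$, is joined to the new hub with total weight $C_\ell/n_\ell$, and has no other outgoing edge. The two hubs have equal mass because all other masses agree. Thus the two matrices in \eqref{eq:same} have the same off-diagonal entries and the same row sums, so they are equal.

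Choose a binary task that gives different labels to the two clusters behind each pair of cores. On such a pair, any constant prediction has mean squared error at least $1/2$. The same is true for $y=\id$. The total error is at least
\[
\frac12\sum_{\ell=1}^Jw_\ell\ge\frac{Jw}4\ge\min\Big\{\frac{\eps J}{16},\ \frac1{20}\Big\}.
\]
For $M\ge48$, the integer $J$ is at least an absolute constant times $\log(2+M)$. This proves \eqref{eq:rate}.
\end{proof}

\section{Proofs for Section~\ref{sec:spectral}}\label{app:spectral}

\begin{lemma}\label{lem:subspace}
Let $V\subset L^2(\pdata)$ have dimension $d\le k$. Let $A$ be a positive semidefinite operator on $V$ with eigenvalues $\theta_1,\dots,\theta_d$. Then
\[
\min_{f\in V^k}\Big\{2\sum_{j=1}^k\langle f_j,Af_j\rangle+\lambda\|\E[ff^\top]-I_k\|_F^2\Big\}=\sum_{j=1}^dh(\theta_j)+(k-d)\lambda .
\]
\end{lemma}

\begin{proof}
Let $M\in\R^{k\times d}$ hold the coefficients of $f$ in an orthonormal eigenbasis of $A$. The matrix $K=M^\top M$ ranges over all positive semidefinite $d\times d$ matrices. The objective equals
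\[
2\sum_j\theta_jK_{jj}+\lambda\|K-I_d\|_F^2+(k-d)\lambda .
\]
It is minimized by the diagonal matrix with $K_{jj}=(1-\theta_j/\lambda)_+$, which gives the stated value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $V$ be the span of the coordinates of $\hat f$, with dimension $d$ and orthogonal projection $\Pi_V$. Write the eigenvalues of $\Pi\Pi_V|_U$ as $1-s_1,\dots,1-s_m$. Then $s_i\in[0,1]$ and $D(\hat f)=\sum_is_i$.

The operators $\Pi\Pi_V|_U$ and $\Pi_V\Pi|_V$ have the same nonzero eigenvalues. Consider $A:=\gamma\Pi_V(I-\Pi)|_V$. Its eigenvalues, together with $k-d$ copies of $\gamma$, are therefore $\gamma s_1,\dots,\gamma s_m$ and $k-m$ copies of $\gamma$. Assumption~\ref{a:gap}, Lemma~\ref{lem:subspace} and $\lambda\ge h(\gamma)$ give
\[
\Lo_\lambda(\hat f)+2\gamma\nu\ge\sum_{i=1}^mh(\gamma s_i)+(k-m)h(\gamma).
\]
By Assumption~\ref{a:eig}, $\Lo_\lambda(\hat f)\le\phi+(k-m)\lambda$. Hence $\sum_ih(\gamma s_i)\le\Gamma$.

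Concavity and $h(0)=0$ give $h(\gamma s_i)\ge s_ih(\gamma)$, which proves the first claim. If $\Gamma<\lambda$, then every $h(\gamma s_i)<\lambda$. So $\gamma s_i<\lambda$ and $h(\gamma s_i)\ge\gamma s_i$, which proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Let $U$ be the span of the cluster indicators, and let $\feig(x)=P_{\id_x}^{-1/2}e_{\id_x}$. With $\alpha_i$ as in Appendix~\ref{app:main}, we have $\En(\feig)=2\sum_i\alpha_i/P_i\le2\alpha/\pmin=:\phi$. Assumption~\ref{a:conn} gives
\[
\En(f)\ge2\beta\sum_i(P_i-\alpha_i)\Var_i(f)\ge2\gamma\sum_j\|f_j-\Pi f_j\|^2 .
\]
So Theorem~\ref{thm:spectral} applies with $\nu=0$. In each stated range of $\lambda$ it gives $D(\hat f)\le\phi/\gamma$.

The normalized indicators $g_c$ of the nonempty label classes are orthonormal elements of $U$. With $V$ the span of the coordinates of $\hat f$, it follows that
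\begin{equation}\label{eq:task}
\err_y(\hat f)=\sum_c\Pr(y=c)\,\|g_c-\Pi_Vg_c\|^2\le Y_{\max}D(\hat f).
\end{equation}
Substituting the values of $\phi$ and $\gamma$ completes the proof.
\end{proof}

In the next two proofs, $U$ is the span of the cluster indicators and $\F=U^k\cup V^k$ for a second subspace $V$. This class contains $f^*$ and is closed under linear maps of the output. The \emph{eigenvalues of a subspace} are those of the quadratic form $\En/2$ restricted to it. By Lemma~\ref{lem:subspace}, they determine the minimum of $\Lo_\lambda$ on each of the two parts of $\F$.

Call a cluster \emph{$\beta$-resampling} if, given $x$ in it, $x^+$ equals $x$ with probability $1-\beta$ and is otherwise drawn afresh from the cluster. On such a cluster the inequality in Assumption~\ref{a:conn} is an equality for every function. Mean-zero functions supported on it are eigenfunctions with eigenvalue $\beta$.

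\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Take $m$ clusters, each $\beta$-resampling with $k+1$ points, and give all points equal mass. Let $j=\min\{m,\lfloor T\rfloor\}$. Let $V$ be spanned by $m-j$ cluster indicators and $k-m+j$ linearly independent functions in $U^\perp$. The minimum loss is $(k-m)\lambda$ on $U^k$ and $(k-m+j)h(\beta)$ on $V^k$. The latter is no larger, because $j\le T=(k-m)(\lambda-h(\beta))/h(\beta)$. So some minimizer lies in $V^k$. Its coordinates are orthogonal to the $j$ omitted indicators, and its error is at least $j/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imbalance}]
Let $t=\min\{\lambda,\beta\}$. Take $n$ \emph{bulk} clusters of mass $(1-4p)/n$, each $\beta$-resampling with two points of equal mass. Add two disjoint copies of a path $x_1,x_2,x_3$ with masses $p,\ 2tp,\ (1-2t)p$. Its edges $x_1x_2$ and $x_2x_3$ have weights $tp/2$ and $2\beta tp$, and its clusters are $\{x_1\}$ and $\{x_2,x_3\}$. Lemma~\ref{lem:star} applies to these clusters. The crossing probability is $2tp\le2\beta p$.

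Let $\sigma$ equal $1$ on half of the bulk clusters, $-1$ on the other half, and $0$ on the paths. Let $V$ be spanned by the following functions:
\begin{itemize}
\item the linear combinations of bulk indicators that are orthogonal to $\sigma$;
\item one nonzero mean-zero function supported on a single bulk cluster;
\item the indicators of $\{x_1,x_2\}$ and $\{x_3\}$ in each path.
\end{itemize}
Then $\dim V=(n-1)+1+4=m$ and $V\perp\sigma$.

Suppose two cells of masses $A$ and $B$ are joined with weight $w$ and have no other outgoing edges. The span of their indicators has eigenvalues $0$ and $w(1/A+1/B)$. It follows that the nonzero eigenvalues of $U$ are $t,t$. Those of $V$ are $\beta,\theta,\theta$, where $\theta=4\beta t/(1-4t^2)$. We have $h(\beta)=h(t)$, and $t\le\beta\le1/20$ gives
\[
2h(\theta)\le4\theta<t\le h(t).
\]
The minimum on $V^k$ is thus strictly smaller than that on $U^k$, so every minimizer lies in $V^k$.

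Let $y=1$ where $\sigma=1$, and $y=2$ elsewhere. The two label indicators have inner products $\pm(1-4p)/2$ with $\sigma$, and $\|\sigma\|^2=1-4p$. Each therefore has squared distance at least $(1-4p)/4$ from $V$. For $n=2$, the same computation applies to the two bulk indicators.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Assumption~\ref{a:sep} is immediate. The indicator of $x_{1:s}=\omega$ is $(\omega^\top x_{1:s}-s+1)_+$, and zero is also a ReLU unit. This gives Assumption~\ref{a:impl}.

It suffices to check Assumption~\ref{a:conn} for one unit $g$ on one cluster. Conditioning on the cluster does not change the law of the last $d-s$ coordinates of the two views. For $j>s$, write $x_j=\frac34\bar x_j+\frac14\zeta_j$, where the $\zeta_j$ are independent, uniform on $[-1,1]$, and independent of $\bar x$. On the cluster, $g=(Y+Z)_+$ with
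\[
Y=c_0+\tfrac34\sum_{j>s}w_j\bar x_j,\qquad Z=\tfrac14\sum_{j>s}w_j\zeta_j
\]
for some $c_0$ and $w$. The two views share $Y$ and have independent copies of $Z$. Put $M(c):=\E(c+Z)_+$ and $V(c):=\Var((c+Z)_+)$. The conditional alignment cost is $2\E V(Y)$, and $\Var(g)=\E V(Y)+\Var M(Y)$. We must show that $\Var M(Y)\le249\,\E V(Y)$.

The function $V$ is nondecreasing, because for $c<c'$ the variable $(c+Z)_+$ is a $1$-Lipschitz function of $(c'+Z)_+$. For $c\le0$, symmetry gives $\Pr(c+Z>0)\le1/2$. By Cauchy--Schwarz,
\[
M(c)^2\le\tfrac12\E(c+Z)_+^2\le V(c)\qquad(c\le0).
\]
In particular $V(0)\ge\frac14\E Z^2=\|w\|_2^2/192$.

Split $M=M_1+M_2$, where $M_1(c)=M(\min\{c,0\})$ and $M_2(c)=M(\max\{c,0\})-M(0)$. Then $M_1^2\le V$ everywhere, so $\Var M_1(Y)\le\E V(Y)$. The function $M_2$ is nonnegative and $1$-Lipschitz, and it vanishes on $(-\infty,0]$. Let $Y^{(j)}$ be obtained from $Y$ by resampling $\bar x_j$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} gives the first step of
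\[
\Var M_2(Y)\le\sum_j\E\big(M_2(Y)-M_2(Y^{(j)})\big)_+^2\le\tfrac98\|w\|_2^2\Pr(Y>0)\le216\,\E V(Y).
\]
For the second step, the $j$th positive part is at most $\frac32|w_j|$, and it vanishes unless $Y>0$ and the sign flips. The flip has probability $1/2$ independently of $Y$. The last step uses $\E V(Y)\ge V(0)\Pr(Y>0)$. Thus $\Var M(Y)\le(1+\sqrt{216})^2\,\E V(Y)\le249\,\E V(Y)$.

The bound $O(\alpha s)$ follows from Theorem~\ref{thm:main} and $N\le2^s$. The last claim follows from Corollary~\ref{cor:spectral}, whose proof rescales coordinates only by positive numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The map $\feig(x)=\sqrt m\,e_{\id_x}$ is $\sqrt{2m}/\Delta$-Lipschitz on $\bigcup_iS_i$. By Kirszbraun's theorem it extends to $\R^d$ with the same constant. Hence Assumption~\ref{a:eig} holds with $\phi=0$. Every $f\in\F$ satisfies
\[
\sum_j\|f_j-\Pi f_j\|^2=\sum_iP_i\Var_i(f)\le L^2\rho^2/2 .
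\]
So Assumption~\ref{a:gap} holds with $\nu=L^2\rho^2/2$ and $\gamma=\lambda$. Theorem~\ref{thm:spectral} gives $D(\hat f)\le L^2\rho^2$, and \eqref{eq:task} completes the proof.
\end{proof}

\end{document}
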